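\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\A}{\mathscr A}
\newcommand{\PO}{\mathscr P_\Omega}
\newcommand{\Iset}{\mathbb I}
\newcommand{\Kset}{\mathbb K}
\newcommand{\Z}{\mathbb Z}
\newcommand{\G}{\mathbb G}
\newcommand{\Gr}{\mathbb G_{\mathrm{ref}}}
\newcommand{\Lat}{\mathbb L}
\newcommand{\Lr}{\mathbb L_{\mathrm{ref}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\X}{\bm X}
\newcommand{\Id}{\bm I}
\newcommand{\PU}{\bm\Pi_U}
\newcommand{\PV}{\bm\Pi_V}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
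\DeclareMathOperator{\re}{Re}

\title{Resolving Aliasing via Reflective Convolution\\ Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional and Hankel nuclear norms cannot distinguish a sinusoid from its aliases. When a tensor is sampled on a sublattice, the resulting completion problem has a solution that is zero at every missing entry. Reflective convolution nuclear norm minimization (RCNNM) changes the lifted matrix only near the boundary. We show that this change can resolve aliasing throughout the tensor, and we determine the periodic sampling patterns for which it does so. If the mirror images of the pattern lie in one coset of a proper sublattice, no kernel removes the ambiguity. For every other pattern, however sparse, RCNNM exactly recovers cosine sums with generic frequencies. The guarantee is deterministic and allows a constant fraction of adversarial errors in each window. For side length $m$, the required kernel length has exact order $m^{1/(3j+1)}$ among lengths coprime to the period, where $j$ is the least number of nonzero coordinates of an alias shift. This gives $m^{1/4}$ for uniform decimation and $m^{1/7}$ for diagonal lines. Below the threshold, every minimizer has mean error of order one. Smooth positive images obey the same threshold, with vanishing error in place of exact recovery. In particular, endpoint-nonrepeating reflection can upsample by odd factors only, whereas endpoint-repeating reflection can upsample by any factor.
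\end{abstract}

\noindent\textbf{Keywords:} tensor completion; convolutional low-rankness; reflective boundary condition; aliasing; deterministic sampling

\section{Introduction}

A partially observed tensor can be completed when the samples separate it from all other tensors that the prior regards as equally simple. Random samples usually do so. Equispaced samples, which arise in upsampling and deinterlacing, are more difficult. A sinusoid and its aliases agree on the sampling lattice, and a low-rank prior on translated copies assigns them the same cost.

Formally, let $\cL_0$ be an order-$d$ tensor of side length $m$, and let $\mathcal M$ contain its entries on a set $\Omega$, some of them corrupted. A convolutional lifting $\A$ arranges the windows of side length $k$ as the rows of a matrix. With $N=m^d$ and $K=k^d$, this matrix has size $N\times K$. After the sparse component is eliminated, the robust completion model reads
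\begin{equation}\label{eq:model}
\min_{\cL}\quad F(\cL):=\norm{\A(\cL)}_*+\lambda\norm{\PO(\mathcal M-\cL)}_1 .
\end{equation}
Liu and Zhang \cite{liu} introduced the convolution nuclear norm with circular continuation at the boundary. Zhou, Zhang, Qin and Huang \cite{zhou} replaced this rule by endpoint-nonrepeating reflection and called the resulting model RCNNM.

Most guarantees for such models require random samples. This is the case for Hankel liftings \cite{chen,ye}, for patch liftings with periodic or symmetric boundaries \cite{cai}, and for RCNNM itself. The grid and scratch patterns in the experiments of \cite{zhou} lie outside its theory. The guarantee of \cite{liu} allows arbitrary patterns but needs an observed fraction above $1-0.25K/(\mu rN)$, where $r$ is the lifted rank and $\mu\ge1$ is a coherence. A recent variant with ideally learned filters improves $0.25$ to $0.5$ \cite{li}. Both bounds require more than half of the entries, so neither covers a proper sublattice. The deterministic Hankel results of \cite{dai,usevich} concern extrapolation from an initial block.

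Aliasing can be removed by taking additional samples. Cuyt and Lee \cite{cuyt1,cuyt2} showed that a second lattice, displaced by a shift coprime to the stride, identifies the frequencies of exponential and cosine sums. Their algorithms are of Prony type, and the arithmetic condition below is a relative of their coprimality condition.

Reflection affects only a fraction $O(k/m)$ of the lifted rows, and \cite{zhou} accordingly locates its benefit in a thin boundary strip. However, the mirror image of a sampling lattice is in general a different lattice. We therefore ask: \emph{can the mirror alone make RCNNM choose the correct alias in the whole tensor?} The lattice and its image meet only in the boundary windows, while the far more numerous interior windows may favor a wrong answer. The issue is which of the two effects prevails.

This paper makes three contributions.
\begin{itemize}
\item We characterize the periodic patterns from which RCNNM can recover. For these patterns we prove exact recovery under adversarial corruption. To our knowledge, this is the first such guarantee on a proper sublattice for a Hankel or convolutional nuclear norm.
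\item We determine the required kernel size up to constant factors. The transition is from exact recovery to an error of order one.
\item We extend the results to smooth positive envelopes, and we show that the two standard reflection rules admit different sampling patterns.
\end{itemize}

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:model} describes the sampling model. Section~\ref{sec:main} states the guarantees, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\section{Notation and Preliminaries}\label{sec:prelim}

\subsection{Notation}

Tensors are real and are indexed by $\Iset=\{0,\dots,m-1\}^d$. Kernel offsets lie in $\Kset=\{0,\dots,k-1\}^d$, and we write $\kappa=k/m$. Frequencies lie in $\mathbb T^d=(\mathbb R/2\pi\Z)^d$. The spectral, Frobenius, nuclear and entrywise $\ell_1$ norms are $\norm\cdot_2$, $\norm\cdot_F$, $\norm\cdot_*$ and $\norm\cdot_1$. The Euclidean norm of a vector is $|\cdot|$. A matrix is $O(x)$ if its nuclear norm is at most $Cx$.

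All constants may depend on $d$, the sampling pattern, and the functions $T$ and $f$ in \eqref{eq:signal}. They never depend on $m$, $k$, $\lambda$ or the corruption. The letters $c,C$ denote positive constants that may change between occurrences.

\subsection{Preliminaries}

Let $\X_0=\bm U\bm\Sigma\bm V^*$ be a real compact SVD, and put $\bm P_U=\bm U\bm U^*$ and $\bm P_V=\bm V\bm V^*$. The subdifferential of the nuclear norm \cite{candes} gives, for real $\X$,
\begin{equation}\label{eq:subgrad}
\norm{\X_0+\X}_*\ge\norm{\X_0}_*+\ip{\bm U\bm V^*}{\X}+\norm{(\Id-\bm P_U)\X(\Id-\bm P_V)}_* .
\end{equation}
For orthogonal projections $\bm P,\bm P'$ and any matrix $\bm Y$,
\begin{align}
\norm{\bm Y}_*&\ge\norm{\bm P\bm Y\bm P'}_*+\norm{(\Id-\bm P)\bm Y(\Id-\bm P')}_*,\label{eq:pinch}\\
\norm{\bm Y}_*^2&\ge\norm{\bm P\bm Y}_*^2+\norm{(\Id-\bm P)\bm Y}_*^2.\label{eq:split}
\end{align}
To see either inequality, let $\bm Z_1,\bm Z_2$ be the polar factors of the two matrices on its right side. Pair $\bm Y$ with the contraction $\bm Z_1+\bm Z_2$ for \eqref{eq:pinch}, and with the contractions $\cos\vartheta\,\bm Z_1+\sin\vartheta\,\bm Z_2$ for \eqref{eq:split}.

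Finally, multiplying the $(i,t)$ entry of a matrix by $e^{\ii\eta\cdot(i-t)}$ amounts to multiplication by diagonal unitaries on both sides. We call this operation a \emph{modulation}. It preserves singular values.

\section{Reflective Lifting under Periodic Sampling}\label{sec:model}

\subsection{Reflective Lifting}

Fix $h\in\{0,1\}$. The mirror $R_a:\Z^d\to\Z^d$ replaces the coordinate $u_a$ by $-h-u_a$. Define the folding map and the lifting by
\[
\phi(u)_a=\max\{u_a,-h-u_a\},\qquad
[\A(\cL)]_{i,t}=\cL_{\phi(i-t)},\quad i\in\Iset,\ t\in\Kset .
\]
For $h=0$ this is the lifting of \cite{zhou}, with each index counted from the reflected face. For $h=1$ the endpoint is repeated, as in the Neumann boundary condition of \cite{ng}. Each tensor entry occurs at most $2^dK$ times in the lifted matrix.

Row $i$ lists the values of $\cL\circ\phi$ on the window $W_i=i-\Kset$. We call the row \emph{interior} if $W_i\subseteq\Iset$. The Hankel lifting keeps only the interior rows. The circular lifting replaces $\phi$ by reduction modulo $m$.

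\subsection{Alias Groups}

Let $\Omega_\infty\subseteq\Z^d$ be nonempty and invariant under translation by $s\Z^d$, and let $\Omega=\Omega_\infty\cap\Iset$. Let $\Omega_{\mathrm{ref}}$ be the union of the images of $\Omega_\infty$ under the group generated by $R_1,\dots,R_d$. Define
\begin{align*}
\G&=\{\eta\in\mathbb T^d: e^{\ii\eta\cdot u}\text{ is constant on }\Omega_\infty\},\\
\Gr&=\{\eta\in\mathbb T^d: e^{\ii\eta\cdot u}\text{ is constant on }\Omega_{\mathrm{ref}}\}.
\end{align*}
These are finite groups with $\Gr\subseteq\G\subseteq\G_s:=\{\eta:s\eta=0\}$. Frequencies that differ by an element of $\G$ are aliases of each other.

Let $\Lat$ and $\Lr$ be the smallest cosets of subgroups of $\Z^d$ that contain $\Omega_\infty$ and $\Omega_{\mathrm{ref}}$, respectively. Their densities are $1/|\G|$ and $1/|\Gr|$. Thus $\Gr=\{0\}$ means that the mirror images of the pattern do not all lie in one coset of a proper sublattice.

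\begin{proposition}[Aliasing obstruction]\label{prop:obstruction}
For every $k\le m$, $\lambda>0$ and $\mathcal M$, model \eqref{eq:model} has a minimizer that vanishes outside $\Lr$. With the Hankel lifting, or with the circular lifting when $s\mid m$, it has a minimizer that vanishes outside $\Lat$.
\end{proposition}

The proof, in Appendix~\ref{app:obstruction}, is the standard averaging argument. It leaves open the patterns with $\Gr=\{0\}\ne\G$, on which reflection could succeed although the other liftings fail.

\subsection{Observation Model}

We consider tensors
\begin{equation}\label{eq:signal}
[\cL_0]_u=f(u/m)\,T(u),\qquad T(u)=\sum_{\omega\in\Theta}c_\omega e^{\ii\omega\cdot u},
\end{equation}
where $f\in C^\infty([0,1]^d)$ is strictly positive, $\Theta$ is finite and nonempty, and all $c_\omega\ne0$. We assume that $T$ is real and that $T\circ R_a=T$ for every $a$. Equivalently, $T$ is a real linear combination of products $\prod_a\cos(\omega_a(u_a+h/2))$. We also assume that no two of its frequencies collide in a coordinate:
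\begin{equation}\label{eq:generic}
\omega,\omega'\in\Theta,\quad s(\omega_a-\omega'_a)=0\ \text{in }\mathbb T
\quad\Longrightarrow\quad \omega_a=\omega'_a .
\end{equation}
This holds for generic cosine frequencies, and it permits frequencies above the Nyquist limit $\pi/s$. When $f$ is constant and $k$ is large, $\A(\cL_0)$ has rank $|\Theta|$. When $T=1$, the tensor is an arbitrary smooth positive image.

The data are $\mathcal M=\PO(\cL_0)+\mathcal S_0$, where $\mathcal S_0$ is supported on a set $\Gamma\subseteq\Omega$ with at most $\gamma K$ points in any cube of side $k$. Subject to this bound, the locations, signs and magnitudes of the errors are arbitrary.

\section{Recovery Guarantees}\label{sec:main}

\subsection{Geometric Conditions}

Let $\bm v_\theta=K^{-1/2}(e^{\ii\theta\cdot t})_{t\in\Kset}$. The \emph{alias coherence} of the kernel is
\begin{equation}\label{eq:eps}
\epsilon=\max\bigl\{|\bm v_{\omega'}^*\bm v_{\omega+\eta}|:\ \omega,\omega'\in\Theta,\ \eta\in\G\setminus\{0\}\bigr\},
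\end{equation}
with $\epsilon=0$ if $\G=\{0\}$. It measures how far the signal is from being orthogonal to its aliases within one window. Throughout this section we assume
\begin{equation}\label{eq:standing}
k\ge k_0,\qquad \lambda=\lambda_0\sqrt{K/N}\ \text{ with }\lambda_0\ge\lambda_*,\qquad \gamma+\kappa\log k\le c_0\lambda_0^{-2},
\end{equation}
where $k_0$ and $\lambda_*\ge1$ are sufficiently large constants and $c_0>0$ is sufficiently small.

We compare $\A(\cL_0)$ with the matrix of rank $|\Theta|$ obtained by freezing the envelope in each row:
\begin{equation}\label{eq:reference}
[\X_0]_{i,t}=f(i/m)\,T(i-t),\qquad \Delta=\norm{\A(\cL_0)-\X_0}_* .
\end{equation}
If $f$ is constant, then $\Delta=0$. In general $\Delta\le C\kappa\sqrt{NK}$, by Lemma~\ref{lem:freeze}.

\begin{proposition}[Growth inequality]\label{prop:growth}
For every tensor $\cH$,
\[
F(\cL_0+\cH)-F(\cL_0)\ge
\Bigl[c\,\kappa^{2/3}\,\one_{\{\Gr=\{0\}\}}-C(\epsilon^2+\kappa)\Bigr]\sqrt{K/N}\,\norm{\cH}_1-2\Delta .
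\]
\end{proposition}

The proof is given in Appendix~\ref{app:growth}. The two leading terms have a simple meaning. Moving amplitude from a frequency to its aliases can lower the interior nuclear norm by a relative amount $\epsilon^2$. If $\Gr=\{0\}$, no such mixture of aliases is mirror symmetric, so the mixture must change near a mirror. A transition of width $w$ has relative cost $w/m+k/\sqrt{mw}$, whose minimum over $w$ has order $\kappa^{2/3}$.

\subsection{Exact and Stable Recovery}

\begin{theorem}[Recovery]\label{thm:recovery}
There is a constant $c_1>0$ such that, if $\Gr=\{0\}$ and $\epsilon^3\le c_1k/m$, every minimizer $\widehat\cL$ of \eqref{eq:model} satisfies
\[
N^{-1}\norm{\widehat\cL-\cL_0}_1\le C(k/m)^{1/3}.
\]
If in addition $f$ is constant, then $\cL_0$ is the unique minimizer, and hence $\mathcal S_0$ is also recovered exactly.
\end{theorem}

\subsection{Sharpness and Kernel Size}

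The condition on $\Gr$ is necessary by Proposition~\ref{prop:obstruction}. The condition on $\epsilon$ is necessary up to its constant.

\begin{theorem}[Failure]\label{thm:failure}
There is a constant $C_1$ such that, if $\epsilon^3\ge C_1k/m$, every minimizer of \eqref{eq:model} satisfies $N^{-1}\norm{\widehat\cL-\cL_0}_1\ge c$.
\end{theorem}

When $\mathcal S_0=0$, both theorems also hold for minimizing $\norm{\A(\cL)}_*$ subject to $\PO(\cL-\mathcal M)=0$.

\begin{corollary}[Kernel threshold]\label{cor:threshold}
Assume $\Gr=\{0\}$.
\begin{enumerate}
\item[(i)] If $\G=\{0\}$, or if $T=1$ and $s\mid k$, then the conclusions of Theorem~\ref{thm:recovery} hold for every $k$ allowed by \eqref{eq:standing}.
\item[(ii)] If $\G\ne\{0\}$, let $j$ be the least number of nonzero coordinates of a nonzero element of $\G$. The conclusions of Theorem~\ref{thm:recovery} hold when $k\ge Cm^{1/(3j+1)}$. The conclusion of Theorem~\ref{thm:failure} holds when $k\le cm^{1/(3j+1)}$ and $\gcd(k,s)=1$.
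\end{enumerate}
\end{corollary}

These three statements are proved in Appendix~\ref{app:theorems}.

\section{Examples}\label{sec:examples}

\paragraph{Uniform decimation.}
Let $\Omega_\infty=o+s\Z^d$ with $s\ge2$. Then $\G=\G_s$ and $j=1$. The mirror $R_a$ displaces the lattice by $2o_a+h$ along mode $a$. Hence
\[
\Gr=\{0\}\quad\Longleftrightarrow\quad\gcd(2o_a+h,s)=1\ \text{ for all }a .
\]
For $h=0$ this fails whenever $s$ is even. It holds for odd $s$ when every $o_a=1$. For $h=1$ it holds for all $s$ when $o=0$. Whenever it holds, one fixed, sufficiently large kernel length divisible by $s$ upsamples a smooth positive image with mean error $O(m^{-1/3})$.

\paragraph{Diagonal lines.}
Let $d=2$ and observe the lines $u_1+u_2\equiv o\pmod s$, with $s\ge2$. Then $\G=\{(\alpha,\alpha):s\alpha=0\}$ and $j=2$. Since $\Gr$ is invariant under coordinate sign changes, its only possible nonzero element is $(\pi,\pi)$. The character $(-1)^{u_1+u_2}$ is preserved by each mirror when $h=0$ and changes sign when $h=1$. In particular, a checkerboard is admissible only if the endpoint is repeated.

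\paragraph{Grids and scratches.}
Suppose a periodic set of rows, columns or diagonals is missing, but some entry is observed together with one neighbor along each mode. Then $\G=\{0\}$, and a kernel of bounded size suffices.

\begin{center}
\begin{tabular}{llll}
\toprule
Observed set & Admissible for $h=0$ & Admissible for $h=1$ & Kernel length\\
\midrule
Stride-$s$ lattice, best offset & $s$ odd & every $s$ & $m^{1/4}$\\
Every $s$th diagonal & $s$ odd & every $s$ & $m^{1/7}$\\
Pattern with $\G=\{0\}$ & always & always & bounded\\
\bottomrule
\end{tabular}
\end{center}

\section{Conclusion}\label{sec:conclusion}

Under periodic sampling, the continuation rule can determine the reconstruction at every distance from the boundary. RCNNM resolves aliasing when the mirror images of the pattern affinely generate $\Z^d$ and $\epsilon^3$ is small compared with $k/m$. Neither condition can be removed.

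The analysis fixes the signal and the period and lets the dimensions grow. We have not tracked the dependence of the constants on the rank or the period, so the results do not certify a particular small kernel. We also do not claim that the rate $(k/m)^{1/3}$ is optimal for nonconstant envelopes.

\appendix

\section{The Obstruction and the Reference Matrix}\label{app:obstruction}

\subsection{Averaging over Aliases}

\begin{proof}[Proof of Proposition~\ref{prop:obstruction}]
Fix $o\in\Omega_\infty$. Orthogonality of characters gives
\begin{equation}\label{eq:indicator}
\one_{\Lat}(u)=\frac1{|\G|}\sum_{\eta\in\G}e^{\ii\eta\cdot(u-o)},
\end{equation}
and the same formula holds for $\Lr$ and $\Gr$. The mirrors are affine bijections that preserve $\Omega_{\mathrm{ref}}$, so they preserve $\Lr$. Therefore $\one_{\Lr}(\phi(i-t))=\one_{\Lr}(i-t)$.

It follows that $\A(\one_{\Lr}\cL)$ is an average of modulations of $\A(\cL)$, each multiplied by a unimodular scalar. Its nuclear norm is thus at most $\norm{\A(\cL)}_*$. The data term is unchanged because $\Omega\subseteq\Lr$. Applying this to any minimizer proves the first claim.

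For the Hankel lifting there is no folding. For the circular lifting with $s\mid m$, reduction modulo $m$ preserves $\Lat$. In both cases the argument applies with $\Lat$ in place of $\Lr$.
\end{proof}

\subsection{Near Orthogonality}

From now on $k$ is large and $\kappa\log k$ is small, as in \eqref{eq:standing}. Put $\Xi=\Theta+\G_s$. By \eqref{eq:generic}, each $\theta\in\Xi$ has a unique representation $\omega+\eta$ with $\omega\in\Theta$ and $\eta\in\G_s$. We call $\eta$ the \emph{label} of $\theta$. For a vector $\bm b\in\mathbb C^\Xi$, we write $\bm b'$ for its restriction to $\Xi\setminus\Theta$.

Let $B$ be a box with sides between $k/2$ and $k$. Summing geometric series shows that the normalized exponentials with frequencies in $\Xi$ have Gram matrix $\Id+O(1/k)$ on $B$. By \eqref{eq:generic}, the same holds for the frequencies in $\Theta$ on the intersection $B'$ of $B$ with any residue class modulo $s$. For $p(u)=\sum_{\omega\in\Theta}\beta_\omega e^{\ii\omega\cdot u}$ we thus have
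\[
cK|\bm\beta|^2\le\sum_{B'}|p|^2\le C|\bm\beta|\sum_{B'}|p|,
\]
and consequently
\begin{equation}\label{eq:class}
\sup_{\Z^d}|p|\le CK^{-1}\sum_{u\in B'}|p(u)| .
\end{equation}

Write $f_i=f(i/m)$ and $n_f=(\sum_if_i^2)^{1/2}\asymp\sqrt N$, and define the unit vectors $\bm g_\theta=n_f^{-1}(f_ie^{\ii\theta\cdot i})_{i\in\Iset}$. For distinct $\theta,\theta'\in\Xi$, summation by parts gives
\begin{equation}\label{eq:gram}
\bm g_\theta^*\bm g_{\theta'}=O(1/m),\qquad \bm v_\theta^*\bm v_{\theta'}=O(1/k).
\end{equation}
The reference matrix is $\X_0=n_f\sqrt K\sum_{\omega}c_\omega\bm g_\omega\bm v_\omega^*$. It therefore has $|\Theta|$ nonzero singular values, all of order $\sqrt{NK}$. The projections $\bm P_U$ and $\bm P_V$ map onto the spans of the $\bm g_\omega$ and the $\bm v_\omega$, $\omega\in\Theta$. Let $\PU$ and $\PV$ be the orthogonal projections onto the corresponding spans over all of $\Xi$, and let $\bm Q=\bm U\bm V^*$.

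\subsection{Freezing the Envelope}

Define the cutoff
\begin{equation}\label{eq:cutoff}
\chi(u)=\prod_{a=1}^d\chi_1(u_a),\qquad \chi_1(x)=\min\{1,(x-k)_+/w\},\qquad w=m\kappa^{2/3}.
\end{equation}

\begin{lemma}[Freezing]\label{lem:freeze}
For $\psi(u)=f(\phi(u)/m)$, the matrix $[\psi(i-t)-\psi(i)]_{i,t}$ is $O(\kappa\sqrt{NK})$. For $\psi(u)=\chi(u)f(\phi(u)/m)$, it is $O(\kappa^{2/3}\sqrt{NK})$. The same bounds hold after entrywise multiplication by $p(i-t)$, for any fixed trigonometric polynomial $p$.
\end{lemma}

\begin{proof}
First let $g$ be a function of one variable on $\{1-k,\dots,m-1\}$ with $|g|\le1$, and let $\nabla g$ be its vector of consecutive differences. The identity
\[
g(i-t)-g(i)=\sum_{l=0}^{k-2}\bigl[g(i-l-1)-g(i-l)\bigr]\one_{\{l<t\}}
\]
factors the difference matrix into two matrices with Frobenius norms at most $\sqrt k\,|\nabla g|$ and $k$. Its nuclear norm is therefore at most $\beta(g)\sqrt{mk}$, where $\beta(g)=k|\nabla g|/\sqrt m$. The matrix $[g(i)]_{i,t}$ has nuclear norm at most $\sqrt{mk}$. For a product $\prod_ag_a(u_a)$, expanding the Kronecker product now gives the bound
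\[
\sqrt{NK}\Bigl(\prod_a(1+\beta(g_a))-1\Bigr).
\]

Extend $f$ to a smooth compactly supported function and use Fourier inversion. This expresses $\psi$ as an integral of such products against a rapidly decreasing weight in $\xi\in\mathbb R^d$. The factors are $e^{\ii\xi_a\phi(u)_a/m}$, multiplied by $\chi_1(u_a)$ in the second case. In the first case $\beta(g_a)\le C\kappa|\xi_a|$. The cutoff adds at most $k/\sqrt{mw}=\kappa^{2/3}$. Integrating over $\xi$ proves both bounds. The last assertion follows because modulations preserve the nuclear norm.
\end{proof}

\section{Proof of the Growth Inequality}\label{app:growth}

Fix $\cH$, and put $\X=\A(\cH)$ and $\X'=(\Id-\bm P_U)\X(\Id-\bm P_V)$.

\subsection{Estimates in One Window}

Regard row $i$ of $\X$ as the function $x_i=\cH\circ\phi$ on $W_i$. Its least-squares decomposition is
\[
x_i=p_i+r_i,\qquad p_i(u)=K^{-1/2}\sum_{\theta\in\Xi}\alpha_\theta(i)e^{\ii\theta\cdot u}.
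\]
Let $e_i=|r_i|$, and let $y_i$ be the distance from $x_i$ to the span of the exponentials with frequencies in $\Theta$. These are the norms of the $i$th rows of $\X(\Id-\PV)$ and $\X(\Id-\bm P_V)$. Also put
\[
\ell_i=K^{-1/2}\sum_{u\in W_i:\ \phi(u)\in\Omega}|x_i(u)| .
\]
The sets $\Theta$ and $\Xi$ are invariant under coordinate sign changes. Hence $p\mapsto p\circ R_a$ induces a unitary map $\bm J_a$ on coefficient vectors indexed by $\Xi\setminus\Theta$.

\begin{lemma}[Window estimates]\label{lem:window}
\leavevmode
\begin{enumerate}
\item[(a)] $y_i\asymp|\bm\alpha'(i)|+e_i$. This holds for the rows of any $N\times K$ matrix.
\item[(b)] If $\norm{i-i'}_\infty\le k/2$, then $|\bm\alpha(i)-\bm\alpha(i')|\le C(e_i+e_{i'})$.
\item[(c)] If $0\le i_a\le k-1-h$, and $i'$ is obtained by replacing $i_a$ with $k-1-h-i_a$, then $\bm\alpha'(i')=\bm J_a\bm\alpha'(i)$.
\item[(d)] $|x_i|\le C(y_i+\ell_i)$.
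\item[(e)] If $i$ is interior and $u\in W_i\cap\Omega$, then $|p_i(u)|\le CK^{-1/2}(e_i+\ell_i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from near orthogonality on $W_i$. For (b), the box $W_i\cap W_{i'}$ has sides at least $k/2$, and $p_i-p_{i'}=r_{i'}-r_i$ on it. For (c), we have $W_{i'}=R_aW_i$, and $\cH\circ\phi$ is invariant under $R_a$. Uniqueness of the least-squares fit gives $p_{i'}=p_i\circ R_a$.

For (d), keep in each mode the longer of the negative and nonnegative parts of the window. On the resulting box $B$, the map $\phi$ is a fixed product of mirrors. It therefore sends the points of $B$ in some residue class into $\Omega$. Apply \eqref{eq:class} to the best approximation $p$ of $x_i$ with frequencies in $\Theta$. The sum on the right is at most $\sqrt K(\ell_i+y_i)$, and $|x_i|\le\sqrt K\sup|p|+y_i$.

For (e), the whole residue class of $u$ in $W_i$ is observed. On this class, $p_i$ agrees with a polynomial with frequencies in $\Theta$. Apply \eqref{eq:class} again.
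\end{proof}

Let $\partial$ be the set of rows with $i_a<k$ or $i_a\ge m-k$ for some $a$. It has at most $2d\kappa N$ elements. Define
\begin{gather*}
E=\Bigl(\sum_ie_i^2\Bigr)^{1/2},\qquad
y=\Bigl(\sum_iy_i^2\Bigr)^{1/2},\qquad
\tau=\Bigl(\sum_{i\in\partial}y_i^2\Bigr)^{1/2},\\
\ell=\sqrt{K/N}\,\norm{\PO\cH}_1,\qquad
\zeta=\sqrt\kappa\,\tau+\kappa y+\ell .
\end{gather*}
The quantity $\zeta$ will bound the remainder terms. The multiplicity bound gives $\sum_i\ell_i\le2^d\sqrt N\,\ell$. Lemma~\ref{lem:window}(d) and Cauchy--Schwarz then give
\begin{equation}\label{eq:rowsums}
N^{-1/2}\sum_i|x_i|\le C(y+\ell),\qquad
N^{-1/2}\sum_i\bigl(\kappa+\one_\partial(i)\bigr)|x_i|\le C\zeta .
\end{equation}

\begin{lemma}[Entrywise bounds]\label{lem:l1}
We have
\[
\sqrt{K/N}\,\norm{\cH}_1\le C(y+\ell),\qquad
\sqrt{K/N}\,\norm{\mathscr P_\Gamma\cH}_1\le C\sqrt{\gamma+\kappa\log k}\,(E+\ell).
\]
\end{lemma}

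\begin{proof}
The entry $u$ lies in $n_u=\prod_a\min\{k,u_a+1,m-u_a\}$ interior windows. Harmonic sums give $\sum_{u:\,n_u<K}1/n_u\le C(N/K)\kappa\log k$. Since $|\Gamma|\le C\gamma N$, it follows that
\[
\sum_{u\in\Gamma}\frac1{n_u}\le C\frac NK(\gamma+\kappa\log k),\qquad
\sum_{u\in\Iset}\frac1{n_u}\le C\frac NK .
\]
For $u\in\Gamma$ and an interior window $W_i\ni u$, Lemma~\ref{lem:window}(e) gives
\[
|\cH_u|\le|r_i(u)|+CK^{-1/2}e_i+CK^{-1}\sum_{u'\in\Omega,\ \norm{u'-u}_\infty<k}|\cH_{u'}| .
\]
Average over these $n_u$ windows and sum over $u\in\Gamma$. By Cauchy--Schwarz, the first two terms contribute at most $C(\sum_\Gamma1/n_u)^{1/2}E$. By the density assumption on $\Gamma$, the third contributes at most $C\gamma\norm{\PO\cH}_1$. This proves the second bound.

For an arbitrary $u\in W_i$, use $|p_i(u)|\le CK^{-1/2}|x_i|$ and Lemma~\ref{lem:window}(d). The last display then holds with $y_i$ in place of $e_i$. Summing over $\Iset$ in the same way, and using $E\le y$, proves the first bound.
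\end{proof}

\subsection{Global Alias Amplitudes}

Put $b_\theta=\bm g_\theta^*\X\bm v_\theta$ and $\X_b=\sum_{\theta\in\Xi}b_\theta\bm g_\theta\bm v_\theta^*$. By \eqref{eq:rowsums} and the multiplicity bound,
\begin{equation}\label{eq:bsize}
|\bm b|\le C(y+\ell),\qquad |\bm b|/m\le C\zeta,\qquad |\bm b|\le C\sqrt{K/N}\,\norm{\cH}_1 .
\end{equation}
Let $\mu$ be the indicator of $\Omega_\infty$ divided by its density, and write $\mu(u)=\sum_{\eta\in\G_s}\mu_\eta e^{\ii\eta\cdot u}$. The coefficient $\mu_\eta$ is the average of $e^{-\ii\eta\cdot u}$ over the observed residue classes. Thus $\mu_0=1$ and $|\mu_\eta|<1$ for $\eta\notin\G$. For $\eta\in\G$ we have $\mu_\eta e^{\ii\eta\cdot u}=1$ on $\Omega_\infty$.

\begin{lemma}[Global amplitudes]\label{lem:global}
For $\theta\in\Xi$ and $\omega\in\Theta$,
\[
\bm g_\theta^*\X=b_\theta\bm v_\theta^*+O(\zeta),\qquad
\PU\X=\X_b+O(\zeta),\qquad
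\sum_{\eta\in\G_s}\overline{\mu_\eta}\,b_{\omega+\eta}=O(\zeta).
\]
\end{lemma}

\begin{proof}
The $t$th entry of $\bm g_\theta^*\X$ is $e^{-\ii\theta\cdot t}\varphi(t)$, where
\[
\varphi(t)=n_f^{-1}\sum_{u\in\Iset-t}f_{u+t}\,e^{-\ii\theta\cdot u}\,\cH_{\phi(u)} .
\]
Replacing $\varphi$ by its mean over $\Kset$ gives $b_\theta\bm v_\theta^*$. The sums defining $\varphi(t)$ and $\varphi(t')$ have the same indices except for terms from rows in $\partial$. On their common indices, the envelope weights differ by $O(\kappa)$. Hence
\[
|\varphi(t)-\varphi(t')|\le CN^{-1/2}\sum_i\bigl(\kappa+\one_\partial(i)\bigr)\bigl(|\X_{i,t}|+|\X_{i,t'}|\bigr).
\]
Now $|\bm g_\theta^*\X-b_\theta\bm v_\theta^*|^2=(2K)^{-1}\sum_{t,t'}|\varphi(t)-\varphi(t')|^2$. Minkowski's inequality and \eqref{eq:rowsums} prove the first claim. The second follows from the first, \eqref{eq:gram} and \eqref{eq:bsize}.

For the third claim, observe that
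\[
\sum_\eta\overline{\mu_\eta}\,b_{\omega+\eta}
=\frac1{n_f\sqrt K}\sum_{i,t}f_i\,e^{-\ii\omega\cdot(i-t)}\mu(i-t)\X_{i,t}.
\]
A row outside $\partial$ is interior and contributes at most $CN^{-1/2}\ell_i$. A row in $\partial$ contributes at most $CN^{-1/2}|x_i|$. The total is $O(\zeta)$.
\end{proof}

Since $\PU\X'=(\Id-\bm P_U)\PU\X(\Id-\bm P_V)$, the lemma and \eqref{eq:gram} also give
\begin{equation}\label{eq:aliaspart}
\PU\X'=\sum_{\theta\in\Xi\setminus\Theta}b_\theta\bm g_\theta\bm v_\theta^*(\Id-\bm P_V)+O(\zeta).
\end{equation}

\subsection{The Interior Inequality}

Let $\mathfrak C\subset\mathbb C^{\Xi\setminus\Theta}$ be the closed cone defined by
\[
b_{\omega+\eta}\in[0,\infty)\,c_\omega\mu_\eta\quad(\eta\in\G\setminus\{0\}),\qquad
b_{\omega+\eta}=0\quad(\eta\notin\G).
\]
Its elements describe mixtures of aliases that are in phase with the signal on the samples.

\begin{lemma}[Interior inequality]\label{lem:interior}
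There is a number $D\ge0$ such that
\begin{align*}
\ip{\bm Q}{\X}+\norm{\PU\X'}_*&\ge D-C(\zeta+\epsilon^2|\bm b'|),\\
\dist(\bm b',\mathfrak C)&\le C\sqrt{|\bm b'|D}+Ck^{-1/2}|\bm b'| .
\end{align*}
\end{lemma}

\begin{proof}
Put $q_\omega=\bm g_\omega^*\bm Q\bm v_\omega$, so that $|q_\omega|\le1$. Pairing $\X_0$ first with $\bm Q$ and then with $\sum_\omega(c_\omega/|c_\omega|)\bm g_\omega\bm v_\omega^*$ gives
\[
\sum_\omega c_\omega\overline{q_\omega}=\frac{\norm{\X_0}_*}{n_f\sqrt K}\ge\sum_\omega|c_\omega|-\frac Ck .
\]
Hence $q_\omega=c_\omega/|c_\omega|+O(k^{-1/2})$. We have $\bm Q=\PU\bm Q$, and $\bm Q^*\bm g_\theta=O(1/m)$ for $\theta\notin\Theta$. Lemma~\ref{lem:global} therefore gives
\begin{equation}\label{eq:linear}
\ip{\bm Q}{\X}=\sum_\omega\overline{q_\omega}\,b_\omega+O(\zeta)
=-\sum_\omega\sum_{\eta\ne0}\re\bigl(\overline{q_\omega\mu_\eta}\,b_{\omega+\eta}\bigr)+O(\zeta).
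\end{equation}

We next construct a test matrix for $\PU\X'$. Define unit vectors
\[
\bm w_\omega=\bm Q^*\bm g_\omega,\qquad [\bm w_{\omega+\eta}]_t=e^{\ii\eta\cdot t}[\bm w_\omega]_t .
\]
Then $\bm w_{\omega+\eta}^*\bm v_{\omega+\eta}=q_\omega$. Each $\bm w_\theta$ is a combination, with bounded coefficients, of the vectors $\bm v_{\theta'}$ with the same label. For $\theta\ne\theta'$ we obtain the following estimates.
\begin{itemize}
\item If the labels agree, then $\bm w_{\theta'}^*\bm w_\theta=\bm g_{\theta'}^*\bm g_\theta=O(1/m)$.
\item If the labels differ, then $\bm w_{\theta'}^*\bm w_\theta$ and $\bm w_{\theta'}^*\bm v_\theta$ are $O(1/k)$. They are $O(\epsilon)$ if both labels belong to $\G$.
\end{itemize}

Apply Gram--Schmidt, taking first the label $0$, then the other labels in $\G$, and then the remaining labels. The resulting vector $\widetilde{\bm w}_\theta$ is $\bm w_\theta-\sum_{\theta'}\beta_{\theta'}\bm w_{\theta'}$ divided by a number in $(0,1]$, where the sum is over the predecessors of $\theta$. For $\theta\notin\Theta$, it is annihilated by $\bm P_V$.

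All coefficients $\beta_{\theta'}$ are $O(1/k)$. If the label of $\theta$ lies in $\G$, its predecessors have Gram matrix $\Id+O(\epsilon+1/m)$, and so
\[
\beta_{\theta'}=\bm w_{\theta'}^*\bm w_\theta+O(\epsilon^2+1/m).
\]
In that case each product $\overline{\beta_{\theta'}}\,\bm w_{\theta'}^*\bm v_\theta$ is $O(\epsilon^2+1/m)$, whether or not the labels agree. Consequently
\[
|\widetilde{\bm w}_{\omega+\eta}^*\bm v_{\omega+\eta}|\ge
\begin{cases}
|q_\omega|-C(\epsilon^2+1/m),&\eta\in\G\setminus\{0\},\\
|q_\omega|-C/k,&\eta\notin\G .
\end{cases}
\]
For unimodular $z_\theta$, the matrix $\sum_{\theta\notin\Theta}z_\theta\bm g_\theta\widetilde{\bm w}_\theta^*$ has spectral norm at most $1+C/m$. Pair it with \eqref{eq:aliaspart} and choose the phases to make the diagonal terms nonnegative. This gives
\[
\norm{\PU\X'}_*\ge\sum_{\theta\notin\Theta}|b_\theta|\,|\widetilde{\bm w}_\theta^*\bm v_\theta|-C\zeta .
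\]
Add \eqref{eq:linear}. Since $|\mu_\eta|\le1-c$ outside $\G$ and $k$ is large, the first assertion holds with
\[
D=\sum_\omega\sum_{\eta\in\G\setminus\{0\}}\Bigl(|q_\omega b_{\omega+\eta}|-\re\bigl(\overline{q_\omega\mu_\eta}\,b_{\omega+\eta}\bigr)\Bigr)
+c\sum_\omega\sum_{\eta\notin\G}|b_{\omega+\eta}| .
\]
The second follows from the estimate for $q_\omega$ and the identity $\bigl|b-|b|z\bigr|^2=2|b|\bigl(|b|-\re(\bar zb)\bigr)$, valid for $|z|=1$.
\end{proof}

\subsection{Mirror Rigidity}

\begin{lemma}[No symmetric mixture of aliases]\label{lem:rigid}
If $\Gr=\{0\}$, then every $\bm b'\in\mathbb C^{\Xi\setminus\Theta}$ satisfies
\[
|\bm b'|\le C\Bigl(\dist(\bm b',\mathfrak C)+\sum_a|\bm b'-\bm J_a\bm b'|\Bigr).
\]
\end{lemma}

\begin{proof}
The expression in parentheses is continuous, positively homogeneous, and independent of $m$ and $k$. By compactness, it suffices to show that it vanishes only at zero.

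Let $\bm b'\in\mathfrak C$ be fixed by every $\bm J_a$. The polynomial with these coefficients is mirror invariant and has the form
\[
\sum_\omega c_\omega e^{\ii\omega\cdot u}\nu_\omega(u),\qquad
\nu_\omega(u)=\sum_{\eta\in\G\setminus\{0\}}\nu_{\omega,\eta}\,\mu_\eta e^{\ii\eta\cdot u},\quad \nu_{\omega,\eta}\ge0 .
\]
By \eqref{eq:generic}, a representation with $s$-periodic factors $\nu_\omega$ is unique. Composition with $R_a$ permutes the terms $c_\omega e^{\ii\omega\cdot u}$ of $T$, so it also permutes the functions $\nu_\omega$. Hence $\nu=\sum_\omega\nu_\omega$ is mirror invariant.

On $\Omega_\infty$ we have $\nu=\sum_{\omega,\eta}\nu_{\omega,\eta}$. By invariance, the same holds on $\Omega_{\mathrm{ref}}$. Equality in the triangle inequality forces $\mu_\eta e^{\ii\eta\cdot u}=1$ on $\Omega_{\mathrm{ref}}$ whenever $\nu_{\omega,\eta}>0$. Such an $\eta$ would be a nonzero element of $\Gr$. Thus $\bm b'=0$.
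\end{proof}

\subsection{Completion of the Proof}

\begin{proof}[Proof of Proposition~\ref{prop:growth}]
Define
\begin{align*}
\delta&=\ip{\bm Q}{\X}+\norm{\X'}_*,&
\delta_1&=\norm{\X'}_*-\norm{\PU\X'}_*\ge0,\\
n&=\norm{\X'}_*+\ell,&
\rho&=\delta_1+D+\zeta+\kappa n .
\end{align*}
Here $n$ measures the size of the perturbation. We will bound $\rho$ from above in terms of $\delta$ and from below in terms of $n$.

\emph{Step 1: preliminary bounds.}
Lemma~\ref{lem:global} gives $\bm P_U\X(\Id-\bm P_V)=O(\zeta)$, so $y\le\norm{\X'}_*+C\zeta$. Also $\zeta\le2\sqrt\kappa\,y+\ell$. Since $\kappa$ is small, these inequalities, \eqref{eq:bsize} and \eqref{eq:aliaspart} imply
\begin{equation}\label{eq:size}
y+\zeta+|\bm b|\le Cn,\qquad n\le C(|\bm b'|+\rho).
\end{equation}

By Lemma~\ref{lem:global}, $\PU\X(\Id-\PV)=O(\zeta)$. Hence
\[
\PU\X'\PV=\PU\X'+O(\zeta),\qquad
(\Id-\PU)\X'(\Id-\PV)=\X(\Id-\PV)+O(\zeta).
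\]
Inequality \eqref{eq:pinch} now gives
\begin{equation}\label{eq:energy}
E\le\delta_1+C\zeta\le C\rho .
\end{equation}
Inequality \eqref{eq:split} gives $\norm{(\Id-\PU)\X'}_F^2\le2n\delta_1$. Since $(\X-\X_b)(\Id-\bm P_V)=(\Id-\PU)\X'+O(\zeta)$, we obtain
\begin{equation}\label{eq:variance}
\norm{(\X-\X_b)(\Id-\bm P_V)}_F^2\le Cn\rho .
\end{equation}

\emph{Step 2: passage to the boundary.}
Row $i$ of $\X_b$ has coefficient vector $f_i\bm b/n_f$. Put $\bm z(i)=\bm\alpha'(i)-f_i\bm b'/n_f$. By \eqref{eq:variance} and Lemma~\ref{lem:window}(a),(b),
\[
\sum_i|\bm z(i)|^2\le Cn\rho,\qquad
|\bm z(i)-\bm z(i')|\le C\bigl(e_i+e_{i'}+\kappa nN^{-1/2}\bigr)
\quad\text{if }\norm{i-i'}_\infty\le k/2 .
\]
Consider one of the $2d$ slabs that form $\partial$. For $i$ in this slab, let $i^{(l)}$ be obtained by moving $l\lfloor k/2\rfloor$ positions inward. Put $L=\lceil\kappa^{-1/3}\rceil$. These points remain in $\Iset$ for $0\le l\le L$, and each row occurs at most three times among them. Telescoping and averaging give
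\[
|\bm z(i)|^2\le\frac2L\sum_{l<L}|\bm z(i^{(l)})|^2+2L\sum_{l<L}|\bm z(i^{(l+1)})-\bm z(i^{(l)})|^2 .
\]
Sum over the slabs and use $E+\kappa n\le C\rho$. With $\bar\rho=\kappa^{-2/3}\rho$, the result is
\begin{equation}\label{eq:trace}
\sum_{i\in\partial}|\bm z(i)|^2\le C\bigl(\kappa^{1/3}n\rho+\kappa^{-1/3}\rho^2\bigr)=C\kappa\,(n\bar\rho+\bar\rho^2).
\end{equation}

\emph{Step 3: the upper bound for $\rho$.}
By Lemma~\ref{lem:window}(a), \eqref{eq:energy} and \eqref{eq:trace},
\[
\tau^2\le C\Bigl(\sum_{i\in\partial}|\bm z(i)|^2+\kappa|\bm b'|^2+E^2\Bigr)\le C\kappa(n+\bar\rho)^2 .
\]
Thus $\zeta\le C(\ell+\kappa n+\kappa^{1/3}\rho)$. Lemma~\ref{lem:interior} says that $\delta_1+D\le\delta+C(\zeta+\epsilon^2|\bm b'|)$. Combining these bounds with \eqref{eq:size} gives
\[
\rho\le\delta+C\ell+C(\epsilon^2+\kappa)|\bm b'|+C\kappa^{1/3}\rho .
\]
Absorb the last term, and take $\lambda_*\ge1$ at least as large as the coefficient of $\ell$. By \eqref{eq:bsize},
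\begin{equation}\label{eq:upper}
\delta+\lambda_*\ell\ge\tfrac12\rho-C(\epsilon^2+\kappa)\sqrt{K/N}\,\norm{\cH}_1 .
\end{equation}

\emph{Step 4: the lower bound for $\rho$.}
Suppose $\Gr=\{0\}$. For a pair $i,i'$ as in Lemma~\ref{lem:window}(c), we have $f_{i'}=f_i+O(\kappa)$. Since $f$ is bounded below,
\[
|\bm b'-\bm J_a\bm b'|\le C\sqrt N\bigl(|\bm z(i)|+|\bm z(i')|\bigr)+C\kappa n .
\]
There are at least $\kappa N/2$ such rows $i$, all in $\partial$. Squaring, averaging and using \eqref{eq:trace} gives $|\bm b'-\bm J_a\bm b'|\le C(\sqrt{n\bar\rho}+\bar\rho)$. Lemmas~\ref{lem:interior} and~\ref{lem:rigid} then give
\[
|\bm b'|\le C\bigl(\sqrt{n\bar\rho}+\bar\rho\bigr)+Ck^{-1/2}|\bm b'| .
\]
Absorb the last term and use \eqref{eq:size}. We obtain $n\le C(\sqrt{n\bar\rho}+\bar\rho)$, and hence $n\le C\bar\rho$. By Lemma~\ref{lem:l1},
\begin{equation}\label{eq:lower}
\rho\ge c\kappa^{2/3}n\ge c\kappa^{2/3}\sqrt{K/N}\,\norm{\cH}_1 .
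\end{equation}

\emph{Step 5: the corruption.}
By \eqref{eq:subgrad} and \eqref{eq:reference}, the nuclear norm in $F$ increases by at least $\delta-2\Delta$. The data term increases by at least $\lambda(\norm{\PO\cH}_1-2\norm{\mathscr P_\Gamma\cH}_1)$. Lemma~\ref{lem:l1} and $E+\ell\le C\rho$ give
\[
F(\cL_0+\cH)-F(\cL_0)\ge\delta+\lambda_0\ell-C\lambda_0\sqrt{\gamma+\kappa\log k}\,\rho-2\Delta .
\]
For small $c_0$ in \eqref{eq:standing}, the term subtracted in proportion to $\rho$ is at most $\rho/4$. Now apply \eqref{eq:upper}. Use \eqref{eq:lower} if $\Gr=\{0\}$, and $\rho\ge0$ otherwise.
\end{proof}

\section{Proofs of Recovery and Sharpness}\label{app:theorems}

\subsection{Recovery}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
For small $c_1$ and $c_0$, the bracket in Proposition~\ref{prop:growth} is at least $c\kappa^{2/3}$. Since $F(\widehat\cL)\le F(\cL_0)$,
\[
N^{-1}\norm{\widehat\cL-\cL_0}_1\le C\kappa^{-2/3}\Delta/\sqrt{NK}.
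\]
The right side is at most $C\kappa^{1/3}$, and it is zero if $f$ is constant.
\end{proof}

\subsection{A Competitor below the Threshold}

\begin{lemma}[Gain from zero filling]\label{lem:gain}
The matrix $[\bm Y]_{i,t}=f_iT(i-t)\one_\Lat(i-t)$ satisfies
\[
\norm{\bm Y}_*\le\norm{\X_0}_*-(c\epsilon^2-Cm^{-2})\sqrt{NK}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:indicator}, $\bm Y=|\G|^{-1}\sum_{\eta\in\G}\bm U_\eta\bm\Sigma\bm V_\eta^*$, where
\[
\bm U_\eta=\mu_\eta\operatorname{diag}(e^{\ii\eta\cdot i})\,\bm U,\qquad
\bm V_\eta=\operatorname{diag}(e^{\ii\eta\cdot t})\,\bm V .
\]
Let $\bm Z$ be the polar factor of $\bm Y$, and define $g$ by
\[
g\sqrt{NK}=\norm{\X_0}_*-\norm{\bm Y}_*
=\frac1{|\G|}\sum_{\eta,l}\bm\Sigma_{ll}\bigl(1-\re[\bm U_\eta^*\bm Z\bm V_\eta]_{ll}\bigr).
\]
Every summand is nonnegative, and $\bm\Sigma_{ll}\ge c\sqrt{NK}$. For unit vectors $\bm u,\bm v$, both $|\bm Z\bm v-\bm u|^2$ and $|\bm Z^*\bm u-\bm v|^2$ are at most $2(1-\re\bm u^*\bm Z\bm v)$. Hence $\bm Z\bm V_\eta=\bm U_\eta+O(\sqrt g)$ and $\bm Z^*\bm U=\bm V+O(\sqrt g)$. For $\eta\ne0$, \eqref{eq:gram} now gives
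\[
\bm V^*\bm V_\eta=\bm U^*\bm Z\bm V_\eta+O(\sqrt g)=\bm U^*\bm U_\eta+O(\sqrt g)=O(1/m+\sqrt g).
\]
The unit vectors $\bm v_{\omega'}$ and $\bm v_{\omega+\eta}$ lie in the ranges of $\bm V$ and $\bm V_\eta$. Therefore $\epsilon\le C(1/m+\sqrt g)$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:failure}]
With the cutoff \eqref{eq:cutoff}, put $\cL_1=(1-\chi+\chi\one_\Lat)\cL_0$. This tensor agrees with $\cL_0$ on $\Omega$. If $u=i-t\notin\Iset$, then $\chi(u)=\chi(\phi(u))=0$. Lemma~\ref{lem:freeze} therefore gives $\A(\cL_1)=\bm Y_1+O(\kappa^{2/3}\sqrt{NK})$, where
\[
[\bm Y_1]_{i,t}=f_iT(i-t)\bigl(1-\chi(i)+\chi(i)\one_\Lat(i-t)\bigr).
\]
The matrices $\bm Y_1$ and $\bm Y$ have bounded entries and differ in at most $C\kappa^{2/3}N$ rows. Hence $\norm{\bm Y_1^*\bm Y_1-\bm Y^*\bm Y}_2\le C\kappa^{2/3}NK$.

Both Gram matrices are supported on the span of the $\bm v_\theta$ with $\theta\in\Theta+\G$. On this span, $\bm Y^*\bm Y\succeq cNK\,\Id$ by \eqref{eq:gram}. Thus $\bm Y_1^*\bm Y_1\preceq(1+C\kappa^{2/3})\bm Y^*\bm Y$, which implies $\norm{\bm Y_1}_*\le(1+C\kappa^{2/3})\norm{\bm Y}_*$. Together with Lemma~\ref{lem:gain} and the bound on $\Delta$, this gives
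\[
F(\widehat\cL)-F(\cL_0)\le F(\cL_1)-F(\cL_0)\le(-c\epsilon^2+C\kappa^{2/3})\sqrt{NK}.
\]
Comparison with Proposition~\ref{prop:growth} yields
\[
C(\epsilon^2+\kappa)\,N^{-1}\norm{\widehat\cL-\cL_0}_1\ge c\epsilon^2-C\kappa^{2/3}.
\]
If $\epsilon^2\ge C_1^{2/3}\kappa^{2/3}$ with $C_1$ large, the theorem follows.
\end{proof}

The two proofs use only $F(\widehat\cL)\le F(\cL_0)$ and $F(\widehat\cL)\le F(\cL_1)$. When $\mathcal S_0=0$, both inequalities also hold for a minimizer of the equality-constrained model, since $\cL_0$ and $\cL_1$ are feasible for it.

\subsection{Evaluation of the Alias Coherence}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
With $\xi=\omega+\eta-\omega'$,
\[
|\bm v_{\omega'}^*\bm v_{\omega+\eta}|=\prod_{a:\ \xi_a\ne0}\frac{|\sin(k\xi_a/2)|}{k\,|\sin(\xi_a/2)|}.
\]
In case (i), this formula or the convention in \eqref{eq:eps} gives $\epsilon=0$.

In case (ii), condition \eqref{eq:generic} implies $\xi_a\ne0$ whenever $\eta_a\ne0$. Hence $\epsilon\le Ck^{-j}$. If $\gcd(k,s)=1$, take $\omega=\omega'$ and an $\eta\in\G$ with exactly $j$ nonzero coordinates. This gives $\epsilon\ge(\sin(\pi/s)/k)^j$. Substituting these bounds into Theorems~\ref{thm:recovery} and~\ref{thm:failure} completes the proof.
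\end{proof}

\begin{thebibliography}{99}
\bibitem{liu} G. Liu, W. Zhang, Recovery of future data via convolution nuclear norm minimization, arXiv:1909.03889.
\bibitem{zhou} W. Zhou, F. Zhang, W. Qin, J. Huang, Robust tensor completion via reflective convolution nuclear norm minimization, arXiv:2610.04979.
\bibitem{chen} Y. Chen, Y. Chi, Robust spectral compressed sensing via structured matrix completion, arXiv:1304.8126.
\bibitem{ye} J. C. Ye, J. M. Kim, K. H. Jin, K. Lee, Compressive sampling using annihilating filter-based low-rank interpolation, arXiv:1511.08975.
\bibitem{cai} J.-F. Cai, J. K. Choi, J. Li, G. Yin, Restoration guarantee of image inpainting via low rank patch matrix completion, arXiv:2309.01328.
\bibitem{li} W. Li, Y. Li, K. Du, Y. Yu, G. Liu, Inductive convolution nuclear norm minimization for tensor completion with arbitrary sampling, arXiv:2604.17001.
\bibitem{dai} L. Dai, K. Pelckmans, On the nuclear norm heuristic for a Hankel matrix completion problem, arXiv:1207.4420.
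\bibitem{usevich} K. Usevich, P. Comon, Quasi-Hankel low-rank matrix completion: a convex relaxation, arXiv:1505.07766.
\bibitem{cuyt1} A. Cuyt, W.-s. Lee, How to get high resolution results from sparse and coarsely sampled data, arXiv:1710.09694.
\bibitem{cuyt2} A. Cuyt, W.-s. Lee, Parametric spectral analysis: scale and shift, arXiv:2008.02125.
\bibitem{candes} E. J. Cand\`es, B. Recht, Exact matrix completion via convex optimization, Found. Comput. Math. 9 (2009) 717--772.
\bibitem{ng} M. K. Ng, R. H. Chan, W.-C. Tang, A fast algorithm for deblurring models with Neumann boundary conditions, SIAM J. Sci. Comput. 21 (1999) 851--866.
\end{thebibliography}

\end{document}
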